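# Exact Lai–Robbins Constants for Funnel Bandits with Growing Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a funnel bandit, a user passes through $L$ stages, the outcome of stage $j$ is seen after $w_j$ rounds, and only completing the last stage is rewarded. Potluru, Kveton, Shah and Veloso showed that the regret need not depend on the total delay, and asked for lower bounds. We prove instance-wise lower bounds and give a matching algorithm. Our results are asymptotic in a known horizon $n$. They concern a fixed instance with full support and no ties, and known delays that may grow with $n$.

Let $\mu_{i,j}$ be the probability of completing stage $j$ under arm $i$, and let arm 1 be optimal. Suppose that $w_1=o(\log n)$ and that $\mu_{i,1}<\mu_{1,L}$ for all $i\ne1$. Among algorithms that keep the known guarantee up to a factor $n^{o(1)}$, the least expected number of pulls of arm $i$ is
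$$(1+o(1))\max_{1\le j\le k\le L}\frac{\log(w_{k+1}/w_j)}{d(\mu_{i,k},\mu_{1,j})},$$
where $w_{L+1}=n$ and $d$ is the Bernoulli KL divergence. Our algorithm attains this value. Its regret is asymptotically never above the known bound, and can be below it by an arbitrarily large factor.

We also find the exact constant under a stronger requirement, which charges only the delay of the stage from which the best arm stays in front. That constant is given by a KL projection onto a stochastic dominance constraint. When $w_1=1$ and the delays are distinct powers of $n$, one algorithm is optimal in this class wherever logarithmic regret is possible, and within a factor 2 elsewhere. The factor 2 cannot be lowered in general.

## 1 INTRODUCTION

In a *stochastic multi-armed bandit*, an agent repeatedly chooses among arms with unknown reward distributions. Lai and Robbins [8] determined the cost of learning exactly for Bernoulli rewards. An agent that does well on all instances must pull a suboptimal arm $i$ about $\log n/d(\mu_i,\mu_1)$ times, and this many pulls suffice.

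In a *funnel bandit* [11], the reward is a conversion that takes a long time, but the agent sees users drop out on the way. The probability $\mu_{i,j}$ of surviving $j$ stages is an upper bound on the conversion rate, so an arm can be ruled out before any of its users converts. Potluru et al. [11] used this to design FunUCB and FunBayes. The sharper of their two regret bounds is, to leading order,
$$B(n)=\sum_{i\ne1}\Delta_i\min_{j:\,\mu_{i,j}<\mu_{1,L}}\left(\frac{\log n}{d(\mu_{i,j},\mu_{1,L})}+w_j\right),\tag{1}$$
where $\Delta_i=\mu_{1,L}-\mu_{i,L}$. This is their Theorem 3, with the range of the minimum taken from their Theorem 2. They left lower bounds open.

If the delays stay fixed as $n$ grows, the minimum in (1) moves to the last stage and the Lai–Robbins constant returns. The funnel affects the leading term only when the delays grow with the horizon. We study this regime for fixed instances with full support and no ties.

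- **The optimal constant.** When the arms separate at a stage with delay $o(\log n)$, we determine the least regret compatible with the guarantee of [11]. Bound (1) compares an early stage of arm $i$ with the last stage of the best arm. The optimal constant compares the stages in the opposite order.
- **An algorithm that attains it.** For every delay sequence, its regret is also at most $(1+o(1))B(n)$.
- **The optimal constant on a larger class.** With a fast first stage, logarithmic regret is possible whenever the best arm leads at every stage. Under the corresponding consistency requirement we again find the exact constant. It depends on the whole distribution of the drop-out stage.
- **The remaining instances.** Let $w_1=1$ and let the delays be distinct powers of $n$. If a suboptimal arm leads at some stage, the guarantee of [11] forces polynomial regret, and we determine its leading coefficient.

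## 2 SETTING

There are $K\ge2$ arms and $L\ge1$ stages. In round $t\in[n]$ the agent pulls an arm $I_t$. The user then completes $X\in\{0,\dots,L\}$ stages, where $X\sim p_{I_t}$ independently of the past. The indicator $\mathbb 1\{X\ge j\}$ is revealed at the end of round $t+w_j$.

The integer delays may depend on $n$ and satisfy
$$1\le w_1\le\dots\le w_L\le w_{L+1}:=n .$$
The agent knows $n$ and the delays. We speak of *power delays* when $w_j=\lfloor n^{a_j}\rfloor$ with $0=a_1<a_2<\dots<a_L\le1$.

For a law $p$ on $\{0,\dots,L\}$, write $\bar p(j)=p(X\ge j)$, and let $\mu_{i,j}=\bar p_i(j)$. An instance $\nu=(p_1,\dots,p_K)$ is *regular* if every $p_i$ has full support and the $K$ means at each stage are distinct. Almost every instance is regular. The *leader* at stage $k$ is $\ell_k=\arg\max_i\mu_{i,k}$. We label the optimal arm $\ell_L$ as arm 1.

Let $N_i$ be the number of pulls of arm $i$. The regret is $R(n)=\sum_i\Delta_i\,\mathbb E N_i$. All limits are taken as $n\to\infty$ with $\nu$ fixed, and error terms may depend on $\nu$.

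**Consistency.** Define the *separation stage* and the *settling stage* by
$$\sigma=\min\{j:\mu_{i,j}<\mu_{1,L}\text{ for all }i\ne1\},\qquad s=\min\{j:\ell_k=1\text{ for all }k\ge j\}.$$
Then $s\le\sigma\le L$. For $i\neq1$, let $s_i$ be the first stage from which arm $i$ never leads. Thus $s=\max_i s_i$.

An algorithm is *weakly consistent* if $R(n)\le n^{o(1)}w_\sigma$ on every regular instance. It is *strongly consistent* if $R(n)\le n^{o(1)}w_s$ on every regular instance.

Weak consistency is equivalent to $R(n)\le n^{o(1)}B(n)$. In particular, it holds for FunUCB by [11, Theorem 2]. For power delays, Theorem 2 below shows that strong consistency asks for the best exponent available to a weakly consistent algorithm on each instance. For fixed delays, both notions reduce to the requirement of Lai and Robbins.

**Divergences.** For $1\le j\le k\le L$, define
$$D^{\rm weak}_{j,k}(p,q)=\min\{\mathrm{KL}(p\|r):\ \bar r(k)\ge\bar q(j)\},$$
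$$D^{\rm strong}_{j,k}(p,q)=\min\{\mathrm{KL}(p\|r):\ \bar r(x)\ge\bar q(x)\text{ for }x=j,\dots,k\}.$$
We treat the two notions together, as two *modes*:

| mode | stage $h$ | divergence $D$ | multiplier $b$ |
|---|---|---|---|
| weak | $\sigma$ | $D^{\rm weak}$ | 1 |
| strong | $s$ | $D^{\rm strong}$ | 2 |

"Consistent" refers to the mode under discussion. The central quantity is
$$C_i(n)=\max_{h\le j\le k\le L}\frac{\log(w_{k+1}/w_j)}{D_{j,k}(p_i,p_1)}.\tag{2}$$

To read a term of (2), note that only stages $1,\dots,k$ are visible during the first $w_{k+1}$ rounds. Arm $i$ might be the best arm of an instance whose stage $h$ is at most $j$, and on that instance the regret budget is about $w_j$. The agent must therefore reject it with error probability about $w_j/w_{k+1}$.

## 3 THE ALGORITHM

FunVerify runs one thread per stage. Thread $k$ guesses $\ell_k$ from a small pilot sample and then draws just enough samples to verify the guess. While it waits for feedback, the agent follows an earlier thread.

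Let $\hat p_i(N)$ be the empirical law of the first $N$ users of arm $i$, and let $\hat\mu_{i,j}(N)$ be the fraction of them who complete stage $j$. By Lemma 1 below, $D_{j,k}$ can be evaluated at empirical laws using only the first $k$ stages. Set
$$\lambda=\log n,\qquad m=\lceil\lambda^{1/2}\rceil,\qquad M=\lceil\lambda^2\rceil,\qquad \beta_{j,k}=\log(w_{k+1}/w_j)+m .$$

Each arm has a *quota*, initially zero, which all threads share. When thread $k$ calls $\mathrm{Collect}(m_1,\dots,m_K)$, the quota of each arm $i$ is raised to $m_i$ if it was lower. The thread then sleeps until stage $k$ has been revealed for the first $m_i$ users of every arm $i$.

**Algorithm 1** FunVerify

*Thread $k$, for $k=1,\dots,L$:*

1. Call $\mathrm{Collect}(m,\dots,m)$. Let $c=\arg\max_i\hat\mu_{i,k}(m)$.
2. If $w_{k+1}\le\lambda^3$, return $c$.
3. In weak mode only, *propose* $c$. In both modes, set $m_c=M$ and
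$$m_i=\min\left\{M,\ m+\left\lceil(1+\lambda^{-1/8})\max_{j\le k}\frac{\beta_{j,k}}{D_{j,k}(\hat p_i(m),\hat p_c(m))}\right\rceil\right\}\quad(i\ne c).$$
Call $\mathrm{Collect}(m_1,\dots,m_K)$.
4. If $m_iD_{j,k}(\hat p_i(m_i),\hat p_c(M))\ge\beta_{j,k}$ for all $i\ne c$ and all $j\le k$, return $c$.
5. Call $\mathrm{Collect}(M,\dots,M)$. Return $\arg\max_i\hat\mu_{i,k}(M)$.

*In each round:*

- Advance every thread as far as the feedback allows.
- *Withdraw* the proposal $c$ of thread $k$ if, for some arm $i$ and stage $j\le k$, both $\hat\mu_{c,j}(M)$ and $\hat\mu_{i,k}(M)$ have been observed and $\hat\mu_{c,j}(M)<\hat\mu_{i,k}(M)$.
- If some arm has fewer pulls than its quota, pull it. This is an *exploration round*.
- Otherwise this is a *default round*. Take the highest-numbered thread that has returned or has a standing proposal. Pull its returned arm if it has one, and its proposal if not. If there is no such thread, pull any arm.

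Ties are broken by a fixed rule, and division by zero gives $m_i=M$.

## 4 ANALYSIS

We use four standard facts.

- *Divergence decomposition* [10, Lemma 15.1]. If two bandit instances differ only in arm $i$, the KL divergence between the laws of the histories is the expected number of pulls of $i$ under the first instance, times the divergence of one observation.
- *Bretagnolle–Huber* [10, Theorem 14.2]. For any event $A$, $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.
- *Data processing* [4, Lemma 1]. For any $Z\in[0,1]$, $d(\mathbb EZ,\mathbb E'Z)\le\mathrm{KL}(\mathbb P\|\mathbb P')$.
- *Method of types* [2, Chapter 11]. For fixed $N$, $\mathbb P\big(N\,\mathrm{KL}(\hat p_i(N)\|p_i)\ge\beta\big)\le(N+1)^{L+1}e^{-\beta}$.

### 4.1 The Divergences

Both divergences have closed forms. Part (c) below is the classical solution of a likelihood problem under stochastic order [12]. We include its short proof.

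**Lemma 1.**

(a) *In both modes, $D_{j,k}(p,q)$ depends only on the laws of $\min(X,k)$ under $p$ and $q$. It is nonincreasing in $j$, and the two modes agree at $j=k$.*

(b) *$D^{\rm weak}_{j,k}(p,q)$ equals $d(\bar p(k),\bar q(j))$ if $\bar p(k)<\bar q(j)$, and equals zero otherwise.*

(c) *Let $p,q$ have full support. Let $P_x,Q_x$, for $x=1,\dots,J$, be their masses on the ordered cells*
$$\{X<j\},\ \{X=j\},\ \dots,\ \{X=k-1\},\ \{X\ge k\}.$$
*Let $\Phi$ be the least concave majorant of the points $(Q_1+\dots+Q_x,\ P_1+\dots+P_x)$, $0\le x\le J$, and let $g_x$ be its slope on the $x$-th interval. Then*
$$D^{\rm strong}_{j,k}(p,q)=\sum_xP_x\log g_x .$$

(d) *Both divergences are locally Lipschitz on pairs of laws with full support.*

*Proof.* The constraints depend on $r$ only through its cell masses $V_x$. Merging outcomes into cells cannot increase the KL divergence. Splitting each $V_x$ in proportion to $p$ gives equality. Hence we may minimize over cell masses. Lowering $j$ shrinks the feasible set, and the constraints of the two modes coincide at $j=k$. This proves (a). The same reduction with the two cells $\{X<k\}$ and $\{X\ge k\}$ proves (b).

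In (c), feasibility means that every partial sum of $V$ is at most the corresponding partial sum of $Q$. The slopes $g_x$ are nonincreasing, and they are positive because $P_J>0$. Summation by parts gives $\sum_xV_xg_x\le\sum_xQ_xg_x=1$. By Jensen's inequality,
$$\sum_xP_x\log g_x-\mathrm{KL}(P\|V)=\sum_xP_x\log\frac{V_xg_x}{P_x}\le0 .$$

Equality holds for $V_x=P_x/g_x$, so it remains to check that this choice is feasible. Consider a maximal linear piece of $\Phi$, with slope $g$, joining points $u<v$. For $u<x\le v$,
$$P_{u+1}+\dots+P_x\le g\,(Q_{u+1}+\dots+Q_x),$$
with equality at $x=v$. Dividing by $g$ and adding over the pieces shows that $V$ is a feasible probability vector.

For (d), the weak case follows from (b). In the strong case, the value of $\Phi$ at each abscissa is a maximum of finitely many chord heights, each smooth in $(P,Q)$. So each $g_x$ is locally Lipschitz and positive. □

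### 4.2 Lower Bounds

The first bound says that the guarantee of [11] forces an algorithm to follow the current leader, including on instances where that leader later loses.

**Theorem 2.** *For any delays, any weakly consistent algorithm, any regular instance and any $k<L$,*
$$R(n)\ge\Delta_{\ell_k}\big(w_{k+1}-n^{o(1)}w_k\big).$$

*Proof.* Define $\nu'$ by keeping the means at stages $1,\dots,k$ and setting $\mu'_{i,x}=(1-\delta)^{x-k}\mu_{i,k}$ for $x>k$. For a small fixed $\delta>0$, this instance is regular, its best arm is $\ell_k$, and $\sigma(\nu')\le k$. Under $\nu'$, the other arms are therefore pulled at most $n^{o(1)}w_k$ times in expectation.

The first $w_{k+1}$ actions depend only on stages $1,\dots,k$, so they have the same law under $\nu$ and $\nu'$. Hence $\mathbb EN_{\ell_k}\ge w_{k+1}-n^{o(1)}w_k$ under $\nu$. □

The second bound gives the logarithmic term.

**Theorem 3.** *In either mode, for any delays, any consistent algorithm, any regular instance and any $i\ne1$,*
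$$\mathbb EN_i\ge C_i(n)-o(\log n).$$

*Proof.* Fix $h\le j\le k\le L$, and let $r$ attain the minimum in $D:=D_{j,k}(p_i,p_1)$. By Lemma 1, $0<d(\mu_{i,k},\mu_{1,k})\le D<\infty$.

We first build an alternative instance. Take a law $z$ with full support and $\bar z(L)>\max_a\mu_{a,1}$. For $\varepsilon\in(0,1)$, let $r_\varepsilon=(1-\varepsilon)r+\varepsilon z$. This law has full support, satisfies the constraints defining $D$ strictly, and obeys
$$\mathrm{KL}(p_i\|r_\varepsilon)\le D-\log(1-\varepsilon).$$
For all but finitely many $\varepsilon$, no $\bar r_\varepsilon(x)$ with $x\in[L]$ equals any $\mu_{a,x}$. Fix such an $\varepsilon$.

Obtain $\nu'$ from $\nu$ by changing only arm $i$, to
$$\mu'_{i,x}=\bar r_\varepsilon(x)\quad(x\le k),\qquad \mu'_{i,x}=(1-\delta)^{x-k}\,\bar r_\varepsilon(k)\quad(x>k).$$
Choose $\delta>0$ so that $\mu'_{i,L}>\mu_{1,j}$ in weak mode, and $\mu'_{i,L}>\mu_{1,k}$ in strong mode. Arm 1 leads in $\nu$ at all stages from $j$ on, because $j\ge h\ge s$. It follows in both modes that $\nu'$ is regular, that its best arm is $i$, and that $h(\nu')\le j$. By consistency,
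$$R_\nu(n)+R_{\nu'}(n)\le n^{o(1)}w_j.\tag{3}$$

Next we compare the first $T=w_{k+1}$ actions under the two instances. They can be simulated by an agent that observes $\min(X,k)$ without delay. Under $\nu'$, this observation has the same law for arm $i$ as it has under $r_\varepsilon$. The divergence between the two laws of these actions is therefore at most $(D-\log(1-\varepsilon))\,\mathbb E_\nu N_i$.

Let $A$ be the event that arm 1 is pulled in fewer than half of the first $T$ rounds. Let $\Delta>0$ be the smallest positive gap in either instance. Then
$$R_\nu(n)+R_{\nu'}(n)\ge\frac{\Delta T}2\big(\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)\big)\ge\frac{\Delta T}4\,e^{-(D-\log(1-\varepsilon))\mathbb E_\nu N_i}.$$
Together with (3), this gives
$$\mathbb E_\nu N_i\ge\frac{\log(w_{k+1}/w_j)-o(\log n)}{D-\log(1-\varepsilon)} .$$
Since $\log(w_{k+1}/w_j)\le\log n$ and $\varepsilon$ can be arbitrarily small, maximizing over $(j,k)$ proves the theorem. □

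### 4.3 Upper Bound

Draw an infinite sequence of users for each arm in advance. The requests of thread $k$ and its output $A_k$ are functions of these sequences. They are thus defined even if the horizon ends before the thread finishes.

Define the margin $\gamma>0$ by
$$\gamma=\min_{i\ne1}(\mu_{1,L}-\mu_{i,\sigma})\ \text{ in weak mode},\qquad \gamma=\min_{i\ne1,\ x\ge s}(\mu_{1,x}-\mu_{i,x})\ \text{ in strong mode}.$$
In both modes, $\mu_{1,k}-\mu_{i,k}\ge\gamma$ for $i\ne1$ and $k\ge h$. Consider the events
$$E=\big\{\|\hat p_i(N)-p_i\|_\infty\le\lambda^{-1/6}\text{ for all }i\text{ and all }m\le N\le M\big\},$$
$$F=\big\{|\hat\mu_{i,x}(M)-\mu_{i,x}|<\gamma/2\text{ for all }i,x\big\}.$$
Hoeffding's inequality gives
$$\mathbb P(E^c)\le2K(L+1)Me^{-2\lambda^{1/6}}=o(\lambda^{-3}),\qquad \mathbb P(F^c)\le2KLe^{-M\gamma^2/2}=o(1/n).\tag{4}$$

**Lemma 4.** *Fix a regular instance and a mode.*

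(a) *For large $n$, on $E$, every thread $k$ selects $c=\ell_k$, has no proposal withdrawn, and returns $\ell_k$ in step 2 or step 4. Its requests for an arm $i\ne\ell_k$ are at most*
$$\max_{j\le k}\frac{\log(w_{k+1}/w_j)}{D_{j,k}(p_i,p_{\ell_k})}+o(\lambda).$$

(b) *For every $k\ge h$, we have $w_{k+1}\,\mathbb P(A_k\ne1)=o(w_h)$.*

*Proof.* (a) On $E$, for large $n$, the empirical leader at stage $k$ is $\ell_k$ for sample sizes $m$ and $M$. So $c=\ell_k$. No withdrawal occurs, since $\hat\mu_{c,j}(M)\ge\hat\mu_{c,k}(M)\ge\hat\mu_{i,k}(M)$ for all $i$ and $j\le k$.

By Lemma 1, $D_{j,k}(p_i,p_c)>0$ for $i\ne c$. By Lemma 1(d), its estimates in steps 3 and 4 both have relative error $O(\lambda^{-1/6})$. This gives the stated bound on $m_i$. In particular $m_i=O(\lambda)$, so the cap $M$ is inactive. The left side of the test in step 4 is then at least
$$(1+\lambda^{-1/8})\big(1-O(\lambda^{-1/6})\big)\beta_{j,k}\ge\beta_{j,k}.$$

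(b) If $w_{k+1}\le\lambda^3$, the claim follows from (a) and (4). Otherwise the thread returns in step 4 or step 5, and on $F$ step 5 returns arm 1.

Suppose that $F$ holds and step 4 returns $c\ne1$. Then $r=p_1$ is feasible in the definition of $D_{h,k}(\,\cdot\,,\hat p_c(M))$. In weak mode this is because $\mu_{1,k}\ge\mu_{c,\sigma}+\gamma>\hat\mu_{c,\sigma}(M)$. In strong mode it is because $\mu_{1,x}>\hat\mu_{c,x}(M)$ for all $x\ge s$.

The test with $i=1$ and $j=h$ therefore implies
$$m_1\,\mathrm{KL}(\hat p_1(m_1)\|p_1)\ge\beta_{h,k}.$$
A union bound over the possible values $m_1\le M$, with the method of types, yields
$$\mathbb P(A_k\ne1)\le\mathbb P(F^c)+(M+1)^{L+2}e^{-m}\,\frac{w_h}{w_{k+1}} .$$
Since $(M+1)^{L+2}e^{-m}\to0$ and $w_{k+1}\le n$, the claim follows from (4). □

We can now bound the number of pulls.

**Theorem 5.** *In either mode, for any delays, any regular instance and any $i\ne1$, FunVerify satisfies*
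$$\mathbb EN_i\le C_i(n)+b\,w_{s_i}+o(w_h+\log n).$$
*In particular, it is consistent in its mode.*

*Proof.* We count exploration rounds and default rounds separately.

*Exploration rounds.* The number of exploration pulls of an arm is at most the largest request for it. There are at most $KM$ exploration rounds in total, so the event $E^c$ contributes $o(1)$.

On $E$, a thread $k<h$ requests $m=o(\lambda)$ pulls if $w_{k+1}\le\lambda^3$. Otherwise it requests at most $M$ pulls, which is $o(w_h)$ because $w_h\ge w_{k+1}>\lambda^3$.

For a thread $k\ge h$, we have $\ell_k=1$ and apply Lemma 4(a). The terms with $j\ge h$ are at most $C_i(n)$. For $j<h$, Lemma 1(a) gives
$$\frac{\log(w_{k+1}/w_j)}{D_{j,k}(p_i,p_1)}\le\frac{\log(w_{k+1}/w_h)+\log w_h}{D_{h,k}(p_i,p_1)}\le C_i(n)+o(w_h+\lambda).$$
So exploration contributes at most $C_i(n)+o(w_h+\lambda)$.

*A timing fact.* The rest of the proof uses the following observation.

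> (T) Once the quota of an arm is at least $N$, at most $w_j$ default rounds occur before stage $j$ is revealed for its first $N$ users.

Indeed, if $t$ is the first such default round, then all $N$ pulls were made by round $t-1$. Their stage $j$ is revealed by the end of round $t-1+w_j$. In particular, each call to Collect by thread $k$ spans at most $w_k$ default rounds, and the thread returns after at most $3w_k$ default rounds.

*Default rounds on $E$.* By Lemma 4(a), every proposal and output of thread $k$ equals $\ell_k$. By (T), thread $k$ permanently offers this arm after at most $b\,w_k$ default rounds. After $b\,w_{s_i}$ default rounds, the agent thus follows only threads $k\ge s_i$. None of them offers arm $i$. This part contributes at most $b\,w_{s_i}$.

*Default rounds on $E^c$.* The first $3w_h$ default rounds contribute $3w_h\mathbb P(E^c)=o(w_h)$. Every later default round follows a thread $k\ge h$.

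The output $A_k$ is used at most $3w_{k+1}$ times. For $k<L$ this is because thread $k+1$ has returned by then, and for $k=L$ it is because $w_{L+1}=n$. By Lemma 4(b), wrong outputs contribute $o(w_h)$. This completes the proof in strong mode.

*Wrong proposals in weak mode.* By (4), the event $F^c$ contributes $o(1)$, so assume $F$. Suppose that a thread $k\ge\sigma$ proposes $c\ne1$. Since $\hat\mu_{c,\sigma}(M)<\hat\mu_{1,k}(M)$, the proposal is withdrawn once both averages have been observed.

Let $\kappa$ be the first index $k'\ge\sigma$ with $A_{k'}=1$ and $w_{k'+1}>\lambda^3$. Set $\kappa=L+1$ if there is none. We claim that the proposal is used at most $2w_\kappa+KM$ times. This is trivial if $\kappa=L+1$. Otherwise it follows from three facts.

- Thread $k$ requests $M$ pulls of $c$ when it proposes. By (T), $\hat\mu_{c,\sigma}(M)$ is observed within $w_\sigma\le w_\kappa$ further default rounds.
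- Thread $\kappa$ requests $M$ pulls of arm 1 in step 3 or step 5, after at most $2w_\kappa$ default rounds. By (T), $\hat\mu_{1,k}(M)$ is observed after at most $2w_\kappa+w_k$ default rounds in total.
- The proposal needs feedback from stage $k$, so at least $w_k$ rounds precede it. At least $w_k-KM$ of these are default rounds.

By the definition of $\kappa$, either $\kappa=\sigma$, or $w_\kappa\le\lambda^3$, or $A_{\kappa-1}\ne1$. Hence
$$w_\kappa\le w_\sigma+\lambda^3+\sum_{k'=\sigma}^Lw_{k'+1}\mathbb 1\{A_{k'}\ne1\}.$$
Now (4) and Lemma 4(b) give $\mathbb E\big[(2w_\kappa+KM)\mathbb 1_{E^c}\big]=o(w_\sigma)$. There are at most $L$ proposals, so together they contribute $o(w_\sigma)$.

Adding the contributions proves the bound. Consistency follows because $s_i\le h$ and $C_i(n)=O(\log n)$. □

### 4.4 Optimality

**Corollary 6.** *Fix a regular instance.*

(a) *In either mode, suppose that $w_h=o(\log n)$. Then FunVerify satisfies $\mathbb EN_i=(1+o(1))C_i(n)$ for all $i\ne1$, while every consistent algorithm satisfies $\mathbb EN_i\ge(1-o(1))C_i(n)$.*

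(b) *For power delays and $s\ge2$, every weakly consistent algorithm has*
$$R(n)\ge(1-o(1))\,\Delta_{\ell_{s-1}}w_s .$$
*Strong FunVerify is within a factor $2+o(1)$ of this bound. Weak FunVerify attains it if $s=\sigma$.*

(c) *For any delays, weak FunVerify has $R(n)\le(1+o(1))B(n)$.*

*Proof.* (a) The numerators in (2) with $j=k$ sum to $\log(n/w_h)$, so $C_i(n)=\Theta(\log n)$. Apply Theorems 3 and 5.

(b) Use Theorem 2 with $k=s-1$ for the lower bound. In Theorem 5, only the arm $\ell_{s-1}$ has $s_i=s$. The delay terms of the other arms and all the $C_i(n)$ are $o(w_s)$.

(c) Let $j_i$ attain the minimum for arm $i$ in (1). Then $s_i\le j_i$ and $\sigma\le\max_ij_i$. The error term of Theorem 5 is therefore $o(B(n))$.

Consider a term of $C_i(n)$. If $k\ge j_i$, then $d(\mu_{i,k},\mu_{1,j})\ge d(\mu_{i,j_i},\mu_{1,L})$, so the term is at most $\log n/d(\mu_{i,j_i},\mu_{1,L})$. If $k<j_i$, the term is $O(\log w_{j_i})=o(B(n))$. Summing the bounds of Theorem 5 proves the claim. □

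The factor 2 in part (b) is unavoidable for an algorithm with logarithmic regret on all regular instances with $s=1$.

**Proposition 7.** *Let $K=L=2$, $w_1=1$ and $w_2=w=\lfloor n^a\rfloor$, with $0<a<1$. Suppose that an algorithm has $R(n)=O(\log n)$ on every regular instance with $s=1$. Then for every $\eta>0$ there is a regular instance with $s=2$ on which $R(n)\ge(2-\eta)\Delta_{\ell_1}w$ for all large $n$.*

*Proof.* For $0<|x|\le1/8$, let $\nu_x$ give the first arm the stage means $(3/4,\,1/4)$ and the second arm $(1/2,\,1/4+x)$. Then $s=1$ for $x<0$, and $s=2$ for $x>0$.

The first $w$ actions have the same law for all $x$. Applying the hypothesis to $x=-1/8$ shows that they include at most $H\log n$ pulls of the second arm in expectation, where $H$ does not depend on $x$.

The first $2w$ actions can be simulated by observing $X$ for the first $w$ users and $\min(X,1)$ for the rest. The latter observation has the same law for all $x$. Hence the divergence between the laws of these actions under $\nu_\delta$ and $\nu_{-\delta}$ is at most $Hf(\delta)\log n$. Here $f(\delta)$ is the divergence between the two laws of the second arm, and $f(\delta)\to0$ as $\delta\to0$.

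Let $Z$ be the fraction of the first $2w$ rounds spent on the second arm. By hypothesis, $\mathbb E_{-\delta}Z\le n^{-a+o(1)}$. Data processing and the inequality $d(u,v)\ge u\log(1/v)-\log2$ give
$$\limsup_n\mathbb E_\delta Z\le Hf(\delta)/a .$$
Under $\nu_\delta$ we have $\Delta_{\ell_1}=\delta$ and $R(n)\ge2\delta w(1-\mathbb E_\delta Z)$. Choose $\delta$ with $Hf(\delta)/a<\eta/2$. □

### 4.5 Discussion

- For fixed delays, $C_i(n)=\log n/d(\mu_{i,L},\mu_{1,L})+O(1)$ in both modes. This is the Lai–Robbins constant.
- With growing delays, the optimal constant can be *smaller* than the Lai–Robbins constant for immediate rewards. The alternatives closest to $\nu$ differ from it only late in the funnel. They already cost a long delay, so they can be rejected with less confidence.
- The lower bound in Corollary 6(b) is attained on every regular instance with $s\ge2$ if each thread runs only step 5. By Hoeffding's inequality and (T), this variant has regret at most $\sum_{i\ne1}\Delta_iw_{s_i}+KM+o(1)$. In exchange, it pays order $\log^2n$ when $s=1$.

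## 5 RELATED WORK

The model and the bound (1) are due to Potluru et al. [11]. Additive delay terms for stochastic bandits appear in Joulani et al. [7], and were sharpened by Lancewicki et al. [9] and Schlisselberg et al. [14]. Vernade et al. [16] prove lower bounds of Lai–Robbins type for delayed conversions. Their delay law is fixed as the horizon grows, and drop-outs are not observed.

A funnel can be viewed as a reward-dependent delay in which failures are reported early. Han [5] studies general reward-dependent delays. That paper gives finite-time upper bounds that need no reports from the optimal arm, and lower bounds on constructed families. Its model is broader than ours, but it does not determine instance-wise optimal constants. Intermediate feedback has also been studied through minimax regret [3] and Bayesian regret [17]. We know of no earlier exact constant for funnels with growing delays.

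Several of our tools come from earlier work. The change of measure follows [1, 8], in the form given in [10]. Salomon et al. [13] showed that tolerating regret $n^\alpha$ multiplies the classical lower bound by $1-\alpha$. The numerators in (2) are a version of this effect in which the tolerance varies with the alternative. The projection in Lemma 1(c) goes back to order-restricted inference [12]. Sampling a candidate heavily and then testing the other arms against it is the idea of double explore-then-commit, due to Jin et al. [6]. Proposition 7 is in the spirit of lower bounds on rounds of adaptivity [15].

## 6 EXAMPLES

We evaluate the formulas on three two-armed instances, all with $\sigma=1$. The numbers are computed from the theorems, not from simulations.

*An instance from [11].* Their setting (A) has four stages, with continuation probabilities $0.95$ and $0.5$. Thus $\mu_{1,j}=0.95^j$ and $\mu_{2,j}=0.5^j$. We take the delays $w_j=\lfloor n^{(j-1)/4}\rfloor$. The ratios $P_x/Q_x$ in Lemma 1(c) are decreasing, so $D^{\rm strong}_{j,k}=\mathrm{KL}(P\|Q)$. In both modes, the maximum in (2) is at $(j,k)=(1,4)$.

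| | coefficient of $\log n$ in $\mathbb EN_2$ | value |
|---|---|---|
| bound (1) | $1/d(0.5,\,0.95^4)$ | 3.97 |
| Lai–Robbins, no delay | $1/d(0.5^4,\,0.95^4)$ | 0.74 |
| optimum, strong mode | $1/\mathrm{KL}(p_2\Vert p_1)$ | 0.64 |
| optimum, weak mode | $1/d(0.5^4,\,0.95)$ | 0.39 |

The last two values differ. So an algorithm that attains the weak optimum here is not strongly consistent, and it loses a polynomial factor on some other regular instance for infinitely many $n$. For these delays, no weakly consistent algorithm is optimal on all regular instances.

*Bound (1) can be arbitrarily loose.* Let $L=2$, $w_1=1$ and $w_2=\lfloor\sqrt n\rfloor$. Take the stage means $(3/4,\,1/2)$ and $(1/2-\delta,\,1/4)$. As $\delta\to0$, the coefficient from (1) grows like $1/(2\delta^2)$. Both optimal coefficients are at most $\max_k1/d(\mu_{2,k},\mu_{1,k})<8$.

*Avoiding the delay can be arbitrarily costly.* With the same delays, take the stage means $(1/2+2\delta,\,1/2+\delta)$ and $(1/2,\,1/4)$. The Lai–Robbins coefficient is below 8. By the term $j=k=1$ of (2), every weakly consistent algorithm has a coefficient of at least
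$$\frac{1}{2\,d(1/2,\,1/2+2\delta)}\sim\frac1{16\delta^2}.$$
Hence (1) cannot be improved to a bound that combines the divergence of the last stage with the delay of the first separating stage.

## 7 CONCLUSIONS AND OPEN PROBLEMS

For regular instances whose separation or settling stage has delay $o(\log n)$, we determined the optimal regret under the corresponding consistency requirement. For power delays, one strongly consistent algorithm is optimal in its class on every regular instance with $s=1$. It is within a factor 2 of optimal on every other regular instance.

Our results are asymptotic, and the error terms of FunVerify vanish slowly. It would be useful to attain (2) with an index policy that has finite-time guarantees and does not know the horizon. We also do not determine the optimal leading term when $w_h$ is of order $\log n$, or when the delays that dominate the regret are within constant factors of each other.
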